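# A Sharp Threshold for Out-of-Domain Gains from Targeted Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted on a few domains can come to rely on features that predict the label only by an accident of sampling. Targeted augmentations randomize these features and keep the domain-dependent features that remain predictive. In a linear model, Gao et al. (2023) proved that this lowers the expected out-of-domain (OOD) risk. Their theorem needs almost all domain-dependent features to be spurious, and it needs the number of training domains to lie in a bounded window. We remove both restrictions. The improvement is strict for every number of domains and all feature dimensions if and only if the variance between domains is at least the variance within domains. We determine the size of the improvement up to factors that depend only on the ratio of these variances. We also extend the threshold to general covariances. If the robust variance ratios lie in $[a,b]$ and the spurious ones are at least $v$, improvement is guaranteed exactly when $\min(b,v)\ge 1+2(b-a)$.

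## 1 Introduction

Predictive models are often trained on data from a handful of hospitals or sensors and then used at new ones. With so few domains, an irrelevant attribute such as the stain color of a tissue slide can correlate with the label. Collecting more examples from the same domains does not remove this correlation.

Gao et al. (2023) proposed *targeted augmentations* as a remedy. They analyzed a linear model with $D$ training domains and $p$ domain-dependent features, of which $k$ are robust. Let $\gamma^2$ be the ratio of between-domain to within-domain variance. Their main theorem (their Theorem 3) shows that targeted augmentations lower the expected OOD risk when $\gamma^2>1$, $k$ is at most of order $p/\log p$, and

$$
\frac{4\gamma^4}{(\gamma^2-1)^2}(k+2)\log(2p)<D<p-4(k+2)\log(2p). \tag{1}
$$

At their simulation parameters ($\gamma^2=10$, $k=5$, $p=505$), this means $240\le D\le311$. No choice of parameters admits $D=3$ or $D=9$, the numbers of training domains in two of their three datasets. They observed gains outside the window in simulations.

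When, exactly, is a gain guaranteed? In their model, we prove that the gain is strictly positive for **all** $D\ge1$ and **all** $1\le k<p$ when $\gamma^2\ge1$. When $\gamma^2<1$, every $D$ admits dimensions at which the augmentation is harmful. For fixed $\gamma^2>1$, the gain per unit of signal has order

$$
\frac{D\,(p-k)}{(D+k)(D+p)},
$$

uniformly in $D$, $k$ and $p$. The threshold is a special case of a necessary and sufficient condition for general covariances.

The earlier proof bounds the two risks separately, so it works only when they are far apart. We compare them directly, by restoring the spurious coordinates one at a time.

## 2 Problem setting

**Data distribution.** We use the model of Gao et al. (2023), with general covariances. Each domain $d$ has an attribute vector $\mu^{(d)}\in\mathbb R^p$. Its first $k$ coordinates are robust and the rest are spurious, where $1\le k<p$. Inputs are $x=[x_{\rm obj},x_{\rm noise},x_{\rm dom}]$, and

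$$
\mu^{(d)}\sim\mathcal N(0,T),\qquad x_{\rm dom}\mid d\sim\mathcal N(\mu^{(d)},\Sigma),\qquad y=\beta_{\rm obj}^\top x_{\rm obj}+\beta^\top\mu^{(d)}+\varepsilon .
$$

Here $\beta=[\beta_{\rm robust},0]\ne0$. The matrices $T=\operatorname{diag}(T_{\rm robust},T_{\rm spu})$ and $\Sigma=\operatorname{diag}(\Sigma_{\rm robust},\Sigma_{\rm spu})$ are block diagonal and positive definite. The standard Gaussian vectors $x_{\rm obj},x_{\rm noise}$ and the noise $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ are independent of each other and of the remaining features.

**Domain generalization.** The training distribution is the uniform mixture of $D$ independently drawn domains. The OOD risk $R(\theta)$ is the mean squared error of a linear predictor $\theta$ on a fresh domain. As in the earlier analysis, each training domain supplies unlimited data.

**Variance ratios.** Let $t_1,\dots,t_k$ be the eigenvalues of $\Sigma_{\rm robust}^{-1}T_{\rm robust}$, and let $t_{k+1},\dots,t_p$ be those of $\Sigma_{\rm spu}^{-1}T_{\rm spu}$. Fix positive numbers with

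$$
a\le t_j\le b\quad(j\le k),\qquad v\le t_j\le V\quad(j>k),
$$

and define the *margin*

$$
\kappa=\min(b,v)-1-2(b-a).
$$

The *isotropic model* of Gao et al. has $T=\tau^2I$ and $\Sigma=\sigma^2I$. There we take $a=b=v=V=\gamma^2=\tau^2/\sigma^2$, so $\kappa=\gamma^2-1$.

## 3 Data augmentation

**Augmentation types.** A targeted augmentation replaces the spurious block of $x_{\rm dom}$ by an independent draw from $\mathcal N(0,\Sigma_{\rm spu}+T_{\rm spu})$. A generic augmentation redraws $x_{\rm noise}$. This leaves the training distribution unchanged, so our comparisons with unaugmented training also apply to generic augmentations.

**Training.** Models are fitted by least squares. The normal equations are block diagonal and recover the coefficients of $x_{\rm obj}$ and $x_{\rm noise}$ exactly, so we omit those coefficients. Let $M=\frac1D\sum_d\mu^{(d)}\mu^{(d)\top}$, with robust block $M_{\rm robust}$. The remaining coefficients are

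$$
\hat\theta^{\rm unaug}=(\Sigma+M)^{-1}M\beta,\qquad
\hat\theta^{\rm tgt}=\big[(\Sigma_{\rm robust}+M_{\rm robust})^{-1}M_{\rm robust}\beta_{\rm robust},\ 0\big].
$$

We study the *gain*

$$
\Delta=\mathbb E\big[R(\hat\theta^{\rm unaug})-R(\hat\theta^{\rm tgt})\big],
$$

where the expectation is over the training domains.

## 4 Analysis

**Overview.** We first bound $\Delta$ below when $\kappa\ge0$, and then show that this condition cannot be weakened. We next specialize to the isotropic model and add a matching upper bound. Complete proofs are in Appendix A. The bounds use

$$
\rho_m=\frac{D}{D+t_1+\dots+t_m},\qquad \Phi=(\rho_k-\rho_p)(\kappa+\rho_k+\rho_p).
$$

**A nonnegative margin guarantees a gain.**

**Theorem 1 (Gain at every problem size).** *If $\kappa\ge0$, then for all $D\ge1$ and $1\le k<p$,*

$$
\Delta\ \ge\ \frac{\beta^\top\Sigma\beta}{256\,bV^2}\,\Phi\ >\ 0 .
$$

*Proof sketch.* A new spurious coordinate shrinks the signal coefficient and acquires a coefficient of its own. Both effects raise the expected risk. It also moves all the other coefficients, which may lower the risk. In the eigenbasis of the Gram matrix of those other coordinates, this third effect is a sum $\sum_i\omega_i\delta_i$. A Schur-convexity inequality puts the two sequences, after weighting, in the same order. We may therefore replace all the $\omega_i$ by one average. The resulting bound is affine in that average, and it remains to check two endpoints. ∎

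**The margin condition is necessary.**

**Theorem 2 (Harm below the threshold).** *Let $0<a\le b$ and $v>0$ satisfy $\kappa<0$. For every $D\ge1$, there is a model with robust ratios in $\{a,b\}$ and all spurious ratios equal to $v$ for which $\Delta<0$.*

*Proof sketch.* Fix $D$ and let both feature blocks grow proportionally. The rescaled gain has an explicit limit. Its sign is that of $[v-1-2(b-a)]+f\,[b-1-2(b-a)]$, where $f>0$ measures the relative size of the spurious block. ∎

**The threshold and the rate in the isotropic model.**

**Theorem 3 (Isotropic model).** *If $\gamma^2\ge1$, then for all $D\ge1$ and $1\le k<p$,*

$$
\frac{\Phi}{256\,\gamma^6}\ \le\ \frac{\Delta}{\sigma^2\|\beta\|^2}\ \le\ C\gamma^{10}\,\Phi ,
$$

*where $C$ is an absolute constant. If $\gamma^2<1$, then for every $D\ge1$ there are $1\le k<p$ with $\Delta<0$.*

This removes the window (1) and the restriction on $k$, and it includes the endpoint $\gamma^2=1$. For fixed $\gamma^2>1$ it gives

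$$
\Delta\ \asymp\ \sigma^2\|\beta\|^2\,\frac{D\,(p-k)}{(D+k)(D+p)} .
$$

At $\gamma^2=1$, the right side acquires the extra factor $D/(D+k)$.

For example, suppose that $\gamma^2>1$ and $p\ge2k$. The normalized gain has order $D/k$ for $D\le k$, order one for $k\le D\le p$, and order $p/D$ for $D\ge p$. Thus the augmentation also helps when both regressions have fewer domains than features, and when both have more.

**With enough domains, the spread of the ratios is harmless.** The term $b-a$ in the margin is needed only when domains are scarce.

**Theorem 4 (Arbitrary spread).** *If $a\ge1$, $v\ge1$ and $D\ge p\,(1+b)/(1+a)$, then $\Delta>0$.*

## 5 Related work

**Theory of targeted augmentations.** The model, the estimators and the question are due to Gao et al. (2023). Their Theorem 3 is the strongest earlier comparison of these estimators that we know of. Wang and Veitch (2022) study augmentation through causal invariance, which is a different criterion from average risk after sampling finitely many domains.

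**Irrelevant features as regularizers.** It is known that irrelevant features can improve a regression by acting as a ridge penalty (Kobak et al., 2020; Richards et al., 2021; Hellkvist et al., 2022). This is the mechanism behind Theorem 2. Khani and Liang (2021) show that removing a spurious feature can hurt a minimum-norm interpolator. Theorems 1 and 2 locate exactly when such harm can be excluded in the present model.

**Risk of ridge regression.** After whitening, both estimators are ridge regressions with one observation per domain. Asymptotic formulas and non-asymptotic approximations for ridge risk are available (Dobriban and Wager, 2018; Cheng and Montanari, 2022). They do not determine the sign of a risk difference at every finite size. Nakkiran et al. (2021) prove finite-sample monotonicity results for an optimally tuned penalty, whereas the penalty here is fixed by the within-domain noise.

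**Tools.** Leaving out columns of a resolvent is a standard device in random matrix theory. Schur-convexity for weighted sums of independent variables is classical (Boche and Jorswieck, 2004; Marshall et al., 2011). Lemma 2 concerns a difference of two resolvent expectations and needs a separate argument. Lemma 3 is a short consequence of the eigenvector moment flow of Bourgade and Yau (2017). We claim no novelty for it, and the isotropic results do not need it. Li et al. (2026) study a related ordering of sample eigenvectors.

## 6 Conclusion

One inequality between variance ratios decides whether targeted augmentations are guaranteed to help at every problem size. In the isotropic model, we also obtain the order of the gain in $D$, $k$ and $p$, although we have not optimized its dependence on $\gamma$. The proofs use Gaussian domain attributes and unlimited data within each domain. Removing either assumption is left open.

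## Appendix A: Proofs

### A.1 Reduction to one signal coordinate

Expanding the squared error gives

$$
R(\theta)=\sigma_\varepsilon^2+\theta^\top\Sigma\theta+(\beta-\theta)^\top T(\beta-\theta).
$$

An invertible change of coordinates within each block preserves the fitted predictions and $\beta^\top\Sigma\beta$. We may therefore assume that $\Sigma=I$ and $T=\operatorname{diag}(t_1,\dots,t_p)$. Then

$$
R(\theta)-R(\theta^*)=\sum_j(1+t_j)(\theta_j-\theta_j^*)^2,\qquad \theta_j^*=\frac{t_j\beta_j}{1+t_j}.
$$

Put $z_j=D^{-1/2}(\mu_j^{(1)},\dots,\mu_j^{(D)})^\top$. These vectors are independent, with $z_j\sim\mathcal N(0,\frac{t_j}{D}I_D)$. For $k\le m\le p$, the model fitted on the first $m$ coordinates is

$$
\theta_j^{[m]}=z_j^\top\Big(I+\sum_{l\le m}z_lz_l^\top\Big)^{-1}\sum_{l\le k}\beta_lz_l\quad(j\le m),\qquad \theta_j^{[m]}=0\quad(j>m).
$$

In particular, $\theta^{[k]}=\hat\theta^{\rm tgt}$ and $\theta^{[p]}=\hat\theta^{\rm unaug}$. Define truncated weights and risks by

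$$
w_j=1+\min(t_j,b),\qquad \mathcal E_m=\mathbb E\sum_jw_j(\theta_j^{[m]}-\theta_j^*)^2 .
$$

Truncation lowers only spurious weights, and the targeted model has no error in those coordinates. Hence

$$
\Delta\ge\sum_{m=k+1}^p(\mathcal E_m-\mathcal E_{m-1}), \tag{2}
$$

with equality in the isotropic model.

Replacing $(\beta_l,z_l)$ by $(-\beta_l,-z_l)$ changes the sign of $\theta_l^{[m]}-\theta_l^*$ and preserves the other coordinates. So $\mathcal E_m$ is a quadratic form in $\beta$ with no cross terms. It is enough to bound its increments when $\beta$ is a robust coordinate vector. After relabeling, we take

$$
\beta=(1,0,\dots,0),\qquad t=t_1\in[a,b],\qquad q_*=\frac1{1+t}.
$$

### A.2 The effect of one spurious coordinate

In this subsection we assume $a,v\ge1$ and fix $k<m\le p$. Define

$$
K=I+\sum_{1<j<m}z_jz_j^\top,\qquad G=K^{-1},\qquad L=\sum_{1<j<m}w_jz_jz_j^\top,
$$

$$
r=(K+z_1z_1^\top)^{-1}z_1,\qquad r'=(K+z_1z_1^\top+z_mz_m^\top)^{-1}z_1 .
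$$

Let $q=1-z_1^\top r$ and $q'=1-z_1^\top r'$. The fitted coefficients before and after the step are $z_j^\top r$ and $z_j^\top r'$, so

$$
\mathcal E_m-\mathcal E_{m-1}
=\mathbb E\Big[(1+t)\big\{(q'-q_*)^2-(q-q_*)^2\big\}+w_m(z_m^\top r')^2+r'^\top Lr'-r^\top Lr\Big]. \tag{3}
$$

Write $\alpha=z_1^\top Gz_1$, $\alpha'=z_m^\top Gz_m$, $c=z_1^\top Gz_m$ and $\Gamma=(1+\alpha)(1+\alpha')-c^2$. The Woodbury identity gives

$$
q=\frac1{1+\alpha},\qquad q'=\frac{1+\alpha'}\Gamma,\qquad q'-q=\frac{c^2}{(1+\alpha)\Gamma},\qquad z_m^\top r'=\frac c\Gamma . \tag{4}
$$

Since $c^2\le\alpha\alpha'$, we have $\Gamma\ge1+\alpha+\alpha'$. Therefore

$$
0<q\le q'\le1,\qquad (z_m^\top r')^2\le q'-q. \tag{5}
$$

Multiplying the linear equations for $r$ and $r'$ by $r^\top$ and $r'^\top$ gives

$$
r^\top Kr=q-q^2,\qquad r'^\top Kr'+(z_m^\top r')^2=q'-q'^2. \tag{6}
$$

Let $1\ge g_1\ge\dots\ge g_D>0$ be the eigenvalues of $G$, with orthonormal eigenvectors $e_i$ and mean $\bar g$. Write $\mathbb E_g$ for expectation conditional on $g=(g_i)$, and set

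$$
S=\mathbb E_g(z_m^\top r')^2,\qquad \Psi(g)=\mathbb E_g[q'-q],\qquad \omega_i=g_i\,\mathbb E_g[e_i^\top Le_i].
$$

In the basis $(e_i)$, the coordinates of $z_1$ and $z_m$ are $\sqrt{t/D}\,\xi_i$ and $\sqrt{t_m/D}\,\zeta_i$. The $\xi_i,\zeta_i$ are independent standard Gaussians, independent of $(K,L)$. Through (4), this defines $\Psi$ as a symmetric function on all of $(0,\infty)^D$.

**Proposition 1 (One-step bound).** *There are an affine function $\Lambda$ and a number $\bar\omega\in[0,(1+b)(1-\bar g)]$, both depending on $g$, such that*

$$
\mathcal E_m-\mathcal E_{m-1}\ge\mathbb E\,\Lambda(\bar\omega).
$$

*Moreover,*

$$
\Lambda(0)\ge w_mS,\qquad \Lambda(\omega)\ge(w_m+2t-2\omega)S\quad\text{for }1+t\le\omega\le2t. \tag{7}
$$

*Proof.* We use Lemmas 1–3, which are proved below. Let $r_i,r_i'$ denote coordinates in the basis $(e_i)$, and put

$$
\delta_i=g_i^{-1}\,\mathbb E_g[r_i'^2-r_i^2].
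$$

These coordinates are functions of $(g,\xi,\zeta)$. Changing the signs of both $\xi_i$ and $\zeta_i$ changes the signs of $r_i$ and $r_i'$ and preserves the other coordinates. The off-diagonal terms therefore vanish, and

$$
\mathbb E_g[r'^\top Lr'-r^\top Lr]=\sum_i\omega_i\delta_i .
$$

Differentiating the matrix inverses in the definitions of $q$ and $q'$ gives $\partial q/\partial g_i=-r_i^2/g_i^2$ and $\partial q'/\partial g_i=-r_i'^2/g_i^2$. By (6), both derivatives are at most $1/(4g_i)$ in absolute value. Thus $\Psi$ is continuously differentiable, and $\delta_i/g_i=-\partial_i\Psi$.

By Lemma 2, $\delta_i/g_i$ is nondecreasing in $i$. By Lemma 3, so is $\omega_i$. (In the isotropic model this is immediate, since $\omega_i=(1+t)(1-g_i)$.) Chebyshev's sum inequality with weights $g_i$ now yields

$$
\sum_i\omega_i\delta_i\ge\bar\omega\sum_i\delta_i,\qquad \bar\omega=\frac{\sum_ig_i\omega_i}{\sum_ig_i}.
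$$

From $0\preceq L\preceq(1+b)(K-I)$ we get $0\le\omega_i\le(1+b)(1-g_i)$. Since $\sum g_i^2/\sum g_i\ge\bar g$, the number $\bar\omega$ lies in the stated interval.

By (3), the first claim holds with

$$
\Lambda(\omega)=(1+t)\,\mathbb E_g\big[(q'-q_*)^2-(q-q_*)^2\big]+w_mS+\omega\sum_i\delta_i .
$$

Lemma 1 gives $\Lambda(0)\ge w_mS$. Since $\sum_i\delta_i=\mathbb E_g[r'^\top Kr'-r^\top Kr]$, identity (6) gives

$$
\Lambda(\omega)=(1+t-\omega)\,\mathbb E_g[q'^2-q^2]+(\omega-2)\Psi+(w_m-\omega)S .
$$

By (5), $q'^2-q^2\le2(q'-q)$ and $\Psi\ge S$. For $1+t\le\omega\le2t$, it follows that

$$
\Lambda(\omega)\ge(2t-\omega)\Psi+(w_m-\omega)S\ge(w_m+2t-2\omega)S. \qquad\blacksquare
$$

**Lemma 1 (Error in the signal coordinate).** *If $t\ge1$, then $\mathbb E_g(q'-q_*)^2\ge\mathbb E_g(q-q_*)^2$.*

*Proof.* Write $z_1=\sqrt{t\chi}\,u$, where $u$ is a unit vector and $\chi\sim\chi_D^2/D$ is independent of $(u,K,z_m)$. Then $q=(1+t\nu\chi)^{-1}$ and $q'=(1+t\nu'\chi)^{-1}$, where

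$$
0<\nu'=u^\top(K+z_mz_m^\top)^{-1}u\ \le\ \nu=u^\top Gu\ \le\ 1 .
$$

It suffices to show that $h(\nu)=\mathbb E_\chi\big((1+t\nu\chi)^{-1}-q_*\big)^2$ is nonincreasing on $(0,1]$. Differentiation gives

$$
\nu h'(\nu)=-\frac{2t^2}{1+t}\,\mathbb E\,\varphi(\nu\chi),\qquad \varphi(x)=\frac{x(1-x)}{(1+tx)^3}.
$$

For $x\ge1$ we have $x+t\le1+tx$, and hence

$$
\varphi(1/x)=\frac{x(x-1)}{(x+t)^3}\ge-\varphi(x)\ge0 .
$$

The density $\pi$ of $\log(\nu\chi)$ is proportional to $\exp\{\frac D2(s-e^s/\nu)\}$. For $s\ge0$,

$$
\frac{\pi(-s)}{\pi(s)}=\exp\{D(\nu^{-1}\sinh s-s)\}\ge1 .
$$

Therefore $\mathbb E\varphi(\nu\chi)=\int_0^\infty[\varphi(e^s)\pi(s)+\varphi(e^{-s})\pi(-s)]\,ds\ge0$. ∎

For the next lemma we use the Schur–Ostrowski criterion (Marshall et al., 2011, Chapter 3). A symmetric $C^1$ function $F$ on $(0,\infty)^D$ is Schur-convex, meaning monotone under majorization, if and only if $(g_i-g_j)(\partial_iF-\partial_jF)\ge0$ for all $i,j$. Convergent nonnegative mixtures of Schur-convex functions are Schur-convex.

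**Lemma 2 (Schur-convexity of the shrinkage).** *The function $\Psi$ is Schur-convex. In particular, $\partial_1\Psi\ge\dots\ge\partial_D\Psi$ when $g_1\ge\dots\ge g_D$.*

*Proof.* We may assume $D\ge2$.

*Step 1: a generating function.* By (4),

$$
q'-q=\sum_{n\ge1}\frac{c^{2n}}{(1+\alpha)^{n+1}(1+\alpha')^n}.
$$

Apply $(1+\alpha)^{-l}=\frac1{(l-1)!}\int_0^\infty u^{l-1}e^{-u(1+\alpha)}du$ to both factors in the denominator. By Tonelli's theorem, $\Psi$ is a nonnegative mixture, with weights independent of $g$, of the functions

$$
J_n(g)=\mathbb E\Big[\Big(\sum_ig_i\xi_i\zeta_i\Big)^{2n}\exp\Big(-\frac x2\sum_ig_i\xi_i^2-\frac{x'}2\sum_ig_i\zeta_i^2\Big)\Big],\qquad x,x'>0 .
$$

Define

$$
F(g,s)=\prod_i\big((1+g_i)^2-sg_i^2\big)^{-1/2}=\sum_{l\ge0}F_l(g)s^l .
$$

This series has nonnegative coefficients and converges for $|s|\le1$. Put $\bar x=(x+x')/2$ and $\eta=(x-x')^2/(x+x')^2\in[0,1)$. For $0\le s<xx'$, Gaussian integration gives

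$$
\sum_{n\ge0}\frac{J_n(g)s^n}{(2n)!}
=\prod_i\big((1+xg_i)(1+x'g_i)-sg_i^2\big)^{-1/2}
=F\big(\bar xg,\ \eta+s/\bar x^2\big).
$$

Comparing coefficients,

$$
J_n(g)=(2n)!\,\bar x^{-2n}\sum_{l\ge n}\binom ln\eta^{l-n}F_l(\bar xg).
$$

It therefore suffices to prove that every $F_l$ is Schur-convex.

*Step 2: reduction to two variables.* We have

$$
\partial_i\log F=-\frac{1+(1-s)g_i}{(1+g_i)^2-sg_i^2}.
$$

Set $h_i=g_i/(1+g_i)$. Subtracting two of these derivatives gives

$$
(\partial_1-\partial_2)F=(g_1-g_2)(1-h_1)^2(1-h_2)^2\,Y(s)\prod_{i\ge3}\frac{1-h_i}{\sqrt{1-sh_i^2}},
$$

where

$$
Y(s)=\frac{(1-sh_1)(1-sh_2)+s(1-h_1)(1-h_2)}{[(1-sh_1^2)(1-sh_2^2)]^{3/2}} .
$$

The product over $i\ge3$ has nonnegative Taylor coefficients in $s$. It remains to prove the same for $Y$.

*Step 3: Legendre polynomials.* Let

$$
H_1=h_1+h_2,\qquad H_2=h_1h_2,\qquad X=\frac{h_1^2+h_2^2}{2H_2}\ge1 ,
$$

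so that $H_1^2=2H_2(X+1)$. Let $P_n$ be the Legendre polynomials, evaluated at $X$ below. Differentiating their generating function gives $(1-2Xu+u^2)^{-3/2}=\sum_{n\ge0}P_{n+1}'u^n$. Thus

$$
Y(s)=\big[1+(1-2H_1+H_2)s+H_2s^2\big]\sum_{n\ge0}P_{n+1}'\,(H_2s)^n .
$$

The constant coefficient is $1$. For $n\ge1$, the coefficient of $s^n$ is

$$
H_2^{n-1}\big[H_2(P_{n+1}'+P_n')+(P_n'+P_{n-1}')-2H_1P_n'\big].
$$

All these derivatives are nonnegative at $X\ge1$. By the AM–GM inequality, the coefficient is nonnegative provided that

$$
\Theta:=(P_{n+1}'+P_n')(P_n'+P_{n-1}')-2(X+1)P_n'^2\ \ge0 .
$$

We use the classical identities

$$
P_{n+1}'=XP_n'+(n+1)P_n,\qquad P_{n-1}'=XP_n'-nP_n,\qquad n(n+1)P_n=(X^2-1)P_n''+2XP_n' .
$$

If $x_1,\dots,x_n\in(-1,1)$ are the zeros of $P_n$, then

$$
\begin{aligned}
\Theta&=(X^2-1)P_n'^2+(X+1)P_nP_n'-n(n+1)P_n^2\\
&=(X^2-1)(P_n'^2-P_nP_n'')-(X-1)P_nP_n'\\
&=(X-1)P_n^2\sum_{l=1}^n\Big[\frac{X+1}{(X-x_l)^2}-\frac1{X-x_l}\Big]\\
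&=(X-1)P_n^2\sum_{l=1}^n\frac{1+x_l}{(X-x_l)^2}\ \ge\ 0. \qquad\blacksquare
\end{aligned}
$$

The last lemma uses the following result (Bourgade and Yau, 2017, Theorem 2.3, with time rescaled). Let $\mathcal B(s)$ be a symmetric matrix whose entries $\mathcal B_{il}$, $i<l$, and $\mathcal B_{ii}/\sqrt2$ are independent standard Brownian motions. Let $B$ be symmetric with simple spectrum. Then the ordered eigenvalues $\lambda_i(s)$ of $B+\mathcal B(s)$ almost surely never meet. Conditional on their whole path, the eigenvectors have the law of the solution to

$$
du_i=\sum_{l\ne i}\frac{d\tilde{\mathcal B}_{il}}{\lambda_i-\lambda_l}\,u_l-\frac12\sum_{l\ne i}\frac{ds}{(\lambda_i-\lambda_l)^2}\,u_i, \tag{8}
$$

where $\tilde{\mathcal B}$ is a copy of $\mathcal B$ independent of that path.

**Lemma 3 (Order of the weights).** *Almost surely, $\omega_1\le\dots\le\omega_D$.*

*Proof.* If $m=2$, then $L=0$. Otherwise let $Z$ have columns $z_2,\dots,z_{m-1}$, arranged in nondecreasing order of $t_j$. The diagonal matrices $B=\operatorname{diag}(-D/(2t_j))$ and $W=\operatorname{diag}(w_j)$ then have nondecreasing entries.

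Write $Z^\top Z=U\operatorname{diag}(\lambda)U^\top$, with $\lambda$ nondecreasing and $U=(u_i)$ uniform among the valid choices. The vectors $\lambda$ and $g$ determine each other. The density of $Z$ is proportional to $\exp\operatorname{tr}(BZ^\top Z)$. So, given $\lambda$, the density of $U$ with respect to Haar measure is proportional to

$$
\exp\operatorname{tr}\big(BU\operatorname{diag}(\lambda)U^\top\big). \tag{9}
$$

Let $\psi_i(B,\lambda)>0$ be the mean of $u_i^\top Wu_i$ under (9).

If $\lambda_i>0$, then $e=Zu_i/\sqrt{\lambda_i}$ is a unit eigenvector of $K$, and $e^\top Le=\lambda_i\,u_i^\top Wu_i$. The corresponding weight $\omega$ is $\frac{\lambda_i}{1+\lambda_i}\psi_i$. All other eigenvectors of $K$ have eigenvalue $1$ and weight $0$. Thus it suffices to show that $\psi_i$ is nondecreasing in $i$. By continuity, we may assume that the diagonal of $B$ is strictly increasing.

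Run the process $B+\mathcal B(s)$, and let $f_i(s)$ be the mean of $u_i(s)^\top Wu_i(s)$ given the eigenvalue path. Itô's formula and (8) give

$$
\dot f_i=\sum_{l\ne i}c_{il}(f_l-f_i),\qquad c_{il}=(\lambda_i-\lambda_l)^{-2}.
$$

The differences $d_i=f_{i+1}-f_i$ solve a linear system with continuous coefficients. In $\dot d_i$, the coefficient of $d_j$ is

$$
\sum_{l>j}(c_{i+1,l}-c_{il})\ge0\quad(j>i),\qquad \sum_{l\le j}(c_{il}-c_{i+1,l})\ge0\quad(j<i).
$$

A linear system with nonnegative off-diagonal coefficients preserves the nonnegative orthant. Since $d_i(0)=W_{i+1,i+1}-W_{ii}\ge0$, the sequence $f_i(1/2)$ is nondecreasing.

At time $1/2$, the matrix has density proportional to $H\mapsto\exp\{-\frac12\operatorname{tr}(H-B)^2\}$. Its eigenvectors given its eigenvalues therefore have law (9). Averaging over the earlier path shows that $\psi_i(B,\lambda)$ is nondecreasing in $i$ for almost every ordered $\lambda$. Continuity extends this to every ordered $\lambda$. ∎

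### A.3 Proof of Theorem 1

The condition $\kappa\ge0$ implies

$$
a\ge1,\qquad v\ge1,\qquad 1+t\le1+b\le2a\le2t,\qquad w_m\ge\kappa+2+2(b-a).
$$

Hence (7) gives $\Lambda(0)\ge(\kappa+2)S$ and $\Lambda(1+b)\ge\kappa S$. The point $\bar\omega$ is a convex combination of $0$ and $1+b$ with weight at least $\bar g$ on $0$. Therefore

$$
\mathcal E_m-\mathcal E_{m-1}\ge\mathbb E\big[(\kappa+2\bar g)S\big]. \tag{10}
$$

By (4), the bound $\Gamma\le(1+\alpha)(1+\alpha')$, and sign symmetry,

$$
S\ge\frac{t\,t_m}{D^2}\sum_ig_i^2\;\mathbb E_g\frac{\xi_i^2}{(1+\alpha)^2}\;\mathbb E_g\frac{\zeta_i^2}{(1+\alpha')^2}.
$$

We have $\mathbb E_g[\xi_i^2\alpha]\le t(D+2)/D\le3t$. Jensen's inequality, under the probability measure with density $\xi_i^2$, shows that the first expectation is at least $(1+3t)^{-2}\ge(4t)^{-2}$. In the same way, the second is at least $(4t_m)^{-2}$. Since $\sum_ig_i^2\ge D\bar g^2$,

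$$
S\ge\frac1{256\,bV^2}\cdot\frac{t_m}D\,\bar g^2. \tag{11}
$$

Jensen's inequality also gives $\mathbb E\bar g\ge D/\mathbb E\operatorname{tr}K\ge\rho_{m-1}$. The function $x^2(\kappa+2x)$ is increasing and convex for $x\ge0$, and

$$
\rho_{m-1}-\rho_m=\frac{t_m}D\,\rho_{m-1}\rho_m. \tag{12}
$$

Combining (10)–(12),

$$
256\,bV^2(\mathcal E_m-\mathcal E_{m-1})
\ge\frac{t_m}D\rho_{m-1}^2(\kappa+2\rho_{m-1})
\ge\kappa(\rho_{m-1}-\rho_m)+\rho_{m-1}^2-\rho_m^2 .
$$

The right side sums to $\Phi$ over $k<m\le p$. The theorem follows from (2) and the reduction in A.1. ∎

### A.4 Proof of Theorem 2

Fix $D$ and $f\ge0$. Take $\Sigma=I$ and a diagonal $T$ with the following coordinates:

- one robust coordinate of ratio $a$, which carries $\beta=(1,0,\dots,0)$;
- $N$ further robust coordinates of ratio $b$;
- $\lceil fNb/v\rceil$ spurious coordinates of ratio $v$.

Let $\theta$ be the unaugmented fit. Then

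$$
R(0)-R(\theta)=2a\theta_1-\sum_j(1+t_j)\theta_j^2,\qquad \theta_j=z_j^\top H^{-1}z_1,\qquad H=I+\sum_jz_jz_j^\top .
$$

The same expression with $f=0$ gives the risk of the targeted model. As $N\to\infty$, the law of large numbers gives

$$
\frac HN\to\frac{b(1+f)}DI,\qquad \frac1N\sum_j(1+t_j)z_jz_j^\top\to\frac{b\,[1+b+f(1+v)]}DI .
$$

Consequently, almost surely,

$$
N\,[R(0)-R(\theta)]\to\frac{D\|z_1\|^2}b\,\ell(f),\qquad \ell(f)=\frac{(2a-1-b)+f(2a-1-v)}{(1+f)^2}.
$$

To pass to expectations, let $G_N=(I+\sum_{j=2}^{N+1}z_jz_j^\top)^{-1}$, which is independent of $z_1$. Then

$$
\|\theta\|^2=z_1^\top H^{-1}(H-I)H^{-1}z_1\le\theta_1\le\|G_N\|\,\|z_1\|^2 .
$$

By Lemma 4, $N[R(0)-R(\theta)]$ is bounded in $L^2$, so it is uniformly integrable. Since $\mathbb E\|z_1\|^2=a$, for $f>0$ we obtain

$$
\lim_{N\to\infty}N\Delta=\frac{aD}b\,[\ell(0)-\ell(f)]
=\frac{aD}b\,\frac f{(1+f)^2}\Big\{[v-1-2(b-a)]+f\,[b-1-2(b-a)]\Big\}.
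$$

When $\kappa<0$, at least one of the two square brackets inside the braces is negative. Choose $f$ small if the first is negative, and large otherwise. The limit is then negative, so $\Delta<0$ for all large $N$. ∎

**Lemma 4 (Resolvent moments).** *Let $G_N=(I+\sum_jz_jz_j^\top)^{-1}$, where the sum has $N\ge16D$ independent terms with $z_j\sim\mathcal N(0,\frac bDI_D)$. For $l\ge1$,*

$$
\mathbb E\|G_N\|^l\le\Big(\frac{4D}{bN}\Big)^l+e^{-N/32}.
$$

*Proof.* The smallest singular value of a $D\times N$ standard Gaussian matrix is at least $\sqrt N-\sqrt D-u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt N/4$. On this event, $\|G_N\|\le4D/(bN)$. Off it, $\|G_N\|\le1$. ∎

### A.5 Proof of Theorem 3

The lower bound and the negative statement are Theorems 1 and 2 with $a=b=v=V=\gamma^2$.

For the upper bound, let $t=\gamma^2\ge1$, and let $C$ denote absolute constants. Here $w_j=1+t$ and $L=(1+t)(K-I)$. Equations (3) and (6) give

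$$
\mathcal E_m-\mathcal E_{m-1}=\kappa\,\mathbb E[q'-q]+(1+t)\,\mathbb E\big[\|r\|^2-\|r'\|^2\big].
$$

By (4), the first expectation is at most $\mathbb Ec^2\le\frac{t^2}D\,\mathbb E\|G\|^2$.

For the second, put $A=(K+z_1z_1^\top)^{-1}\preceq G$. Then $r'=r-Az_m\,\frac{z_m^\top r}{1+z_m^\top Az_m}$, so

$$
\|r\|^2-\|r'\|^2\le\frac{2(z_m^\top r)(z_m^\top Ar)}{1+z_m^\top Az_m}.
$$

Average over $z_m$ in an eigenbasis of $A$. The cross terms vanish by sign symmetry and the diagonal terms are nonnegative, so the average is at most $\frac{2t}D\,r^\top Ar$. Since $r^\top Ar\le\|G\|^3\|z_1\|^2$, the second expectation is at most $\frac{2t^2}D\,\mathbb E\|G\|^3$.

Use Lemma 4 when $m-2\ge16D$, and use $\|G\|\le1$ otherwise. For $l\in\{2,3\}$, this gives

$$
\mathbb E\|G\|^l\le C\Big(\frac D{D+m}\Big)^l\le C(t\rho_m)^l .
$$

With (12), we conclude that

$$
\mathcal E_m-\mathcal E_{m-1}\le Ct^5\cdot\frac tD\,\rho_m^2(\kappa+\rho_m)
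\le Ct^5\big[\kappa(\rho_{m-1}-\rho_m)+\rho_{m-1}^2-\rho_m^2\big].
$$

Equality holds in (2), so summing over $m$ gives $\Delta\le C\gamma^{10}\,(\beta^\top\Sigma\beta)\,\Phi$. In the original coordinates, $\beta^\top\Sigma\beta=\sigma^2\|\beta\|^2$. ∎

### A.6 Proof of Theorem 4

At most $m-2$ eigenvalues of $G$ differ from $1$, so $1-\bar g<p/D$. Proposition 1 then gives

$$
0\le\bar\omega<\frac{(1+b)\,p}D\le1+a\le1+t .
$$

We have $w_m\ge2$. The bound (11) uses only $a,v\ge1$, and it shows that $S>0$. By (7), $\Lambda(0)>0$ and $\Lambda(1+t)\ge(w_m-2)S\ge0$. Since $\Lambda$ is affine, $\Lambda(\bar\omega)>0$. Every term in (2) is therefore positive. ∎
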